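# Sharp Error Bounds for the Bucket Brigade on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Westerdale proved that the bucket brigade, run with excess payoffs and constant total cash on a strongly connected finite Markov chain, converges in probability as the step size goes to zero. We determine the size of the error. For every such chain and every step size bounded away from 1, the long-run error in each cash balance obeys a Bernstein inequality. Its variance term is the product of the step size, the asymptotic variance of the payoffs, and the largest commute time. The constants do not depend on the chain or on its number of states. In the worst case over chains, this bound for a single balance is optimal up to constants.

## More Detailed Abstract

Take an irreducible chain on $N\ge2$ states, possibly periodic or nonreversible, whose payoffs are not all equal. Let $\mathbf c$ be the vector of undiscounted values, $\mathbf u$ the equilibrium cash vector, and $\mathbf x$ the current cash vector. Let $\sigma^2$ be the asymptotic variance of the payoffs and $H$ the largest mean commute time. Put $B=\max_i c_i-\min_i c_i+\sigma\sqrt H$.

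Fix $\varepsilon_0<1$, and let the step size and the payoff scaling factor both be $\varepsilon\le\varepsilon_0$. We prove that for each state $k$ and each $z\ge1$, the inequality
$$|x_k-u_k|\le 2\varepsilon\|\mathbf u\|_\infty+C\left(\sigma\sqrt{\varepsilon Hz}+\varepsilon Bz\right)$$
almost surely fails for at most a proportion $e^{-z}$ of the time in the long run. The constant $C$ depends only on $\varepsilon_0$. Replacing $z$ by $z+\log N$ covers all states at once. We also give a finite-time version.

Two-state chains show that the whole dependence on $z$ is right, up to constants, for $\varepsilon\le1/2$. For every $N\ge4$ there are chains with bounded payoffs and values, and arbitrarily large $H$, in which some balance has mean square error at least $\varepsilon\sigma^2H/2000$. We also answer in the negative Westerdale's question about a payoff scaling factor that stays fixed as $\varepsilon\to0$.

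## 1 Basic Definitions

### 1.1 Introduction

The main theorem of Westerdale [17] concerns a fixed chain and fixed positive numbers $r$ and $\hat q$. It says that $\wp[\|\mathbf x-\mathbf u\|>r]\le\hat q$ for all sufficiently small step sizes, where $\wp$ is the long-run proportion of time. It gives no rate. We ask how small the step size has to be, and which features of the chain decide this.

With its total cash fixed, the bucket brigade is a linear stochastic approximation with Markov noise. For a fixed aperiodic chain, the general theory of such recursions already gives an error of order $\sqrt\varepsilon$. It provides moment bounds [4, 15], a steady state with a bias expansion [6], and a Gaussian approximation at the optimal rate [19]. These results need a step size that is small in terms of the mixing time and the stability of the mean recursion, and their constants depend on the chain.

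Undiscounted temporal difference methods have also been studied directly, with features and with unknown average payoff [3, 16, 18]. Those bounds are in mean square. For example, the constant-step bound of Tian, Chen, Paschalidis and Olshevsky [16] for their two-trajectory method is proportional to $\varepsilon t_{\rm mix}/\eta$, where $\eta$ is a conditioning parameter. It requires $\varepsilon$ to be at most of order $\eta/t_{\rm mix}$.

The closest work in method is that of Peng [13]. For tabular TD learning with discount $\gamma$ on an irreducible chain, Peng bounds the fluctuation at small step sizes by $\sqrt\varepsilon/(1-\gamma)$, up to logarithms and with no mixing time. We follow that paper in reversing time and in using Poisson equations anchored at individual states. Its bound becomes empty as $\gamma\to1$, and the bucket brigade has no discount.

Our bound needs neither a discount nor aperiodicity. It has Gaussian and exponential tails, it holds for step sizes of order one however slowly the chain mixes, and it has matching lower bounds. We know of no earlier bound of this kind for an undiscounted temporal difference method. The two main new tools are the variance bound in subsection 3.4 and the spanning tree martingale in subsection 3.5. Other borrowed ideas are credited where they are used.

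Section 2 contains the facts that hold along every path. Section 3 contains the probability estimates and arrives at Theorem 1. Section 4 contains the lower bounds.

Throughout, $0<\varepsilon\le\varepsilon_0<1$. The letter $C$ denotes a positive constant that depends only on $\varepsilon_0$ and may change between occurrences. We identify vectors with functions on the states. An unmarked norm is the supremum norm, and $\|\cdot\|_1,\|\cdot\|_2$ are the unweighted norms. We write $\operatorname{osc}f=\max f-\min f$.

### 1.2 Payoffs, Values, and Cash

The chain $X_t$ has $N\ge2$ states, an irreducible transition matrix $P$, and stationary distribution $\pi$. We write $\pi(f)=\sum_i\pi_if(i)$. The real payoffs $m_i$ are not all equal. The excess payoffs are $a_i=m_i-\pi(\mathbf m)$. The value vector is the solution of $(I-P)\mathbf c=\mathbf a$ with $\pi(\mathbf c)=0$.

Fix any probability vector $\mathbf w$, called the correction vector. When $X_t=i$ and $X_{t+1}=j$, the cash changes by
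$$\mathbf x^{(t+1)}=\mathbf x^{(t)}+\varepsilon x_j^{(t)}(\mathbf e_i-\mathbf e_j)+\varepsilon a_j(\mathbf e_j-\mathbf w).\tag{1}$$
Here $\mathbf e_i$ is the $i$th unit vector. This is the recursion in Theorem 1 of [17]. It preserves total cash. The equilibrium vector $\mathbf u$ is $\mathbf c$ plus the constant that gives it the same total as $\mathbf x^{(0)}$. Thus $\mathbf u-P\mathbf u=\mathbf a$.

Let $\kappa_{ij}$ be the expected time to go from $i$ to $j$ and back. Define
$$\sigma^2=\sum_{i,j}\pi_iP(i,j)(a_i+c_j-c_i)^2,\qquad H=\max_{i\ne j}\kappa_{ij},\qquad B=\operatorname{osc}\mathbf c+\sigma\sqrt H.\tag{2}$$
The number $\sigma^2$ is the limiting variance per time unit of the accumulated payoff. Note that $H\ge2$ and $B>0$.

### 1.3 Commute Times

Let $Z_n$ be the reversed chain, with transition matrix $P^*(i,j)=\pi_jP(j,i)/\pi_i$. Let $\tau_j$ be its first visit to $j$ at a time $\ge0$, and $\tau_j^+$ its first visit at a time $\ge1$.

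We use two standard facts about irreducible finite chains [1, Section 2.2].

> **Commute Facts.** If a chain starts at $i$ and $S$ is an integrable stopping time at which it is again at $i$, then the expected number of visits to $j$ before $S$ is $\pi_j\mathbb ES$. The probability that an excursion from $i$ visits $j\ne i$ is $1/(\pi_i\kappa_{ij})$.

An excursion has the same probability under $P$ as its reversal has under $P^*$. So both chains have the same commute times. Applying the first fact to an excursion and to a commute gives, for $\varphi\ge0$ and all $i,j$,
$$\mathbb E_j\sum_{n<\tau_j^+}\varphi(Z_n)=\frac{\pi(\varphi)}{\pi_j},\qquad \varphi(i)\le\mathbb E_i\sum_{n<\tau_j^+}\varphi(Z_n)\le H\pi(\varphi).\tag{3}$$

An *edge function* $F(i,j)$ is a function on the legal transitions of $Z$. We abbreviate $F(Z_n,Z_{n+1})$ to $F_n$. Edge functions have the inner product $\langle F,F'\rangle=\sum_{i,j}\pi_iP^*(i,j)F(i,j)F'(i,j)$, with norm $\|F\|_\pi$. For a function $f$ on states, put $\nabla f(i,j)=f(j)-f(i)$.

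For distinct states $j,l$, let $\theta_{jl}(i)=\mathbb E_i\tau_l-\mathbb E_i\tau_j$. Then
$$(I-P^*)\theta_{jl}=\frac{\mathbf e_j}{\pi_j}-\frac{\mathbf e_l}{\pi_l},\qquad\|\theta_{jl}\|\le H,\qquad\|\nabla\theta_{jl}\|_\pi^2=2\kappa_{jl}\le2H.\tag{4}$$
The first identity comes from conditioning on one step. The last follows from $\|\nabla\theta\|_\pi^2=2\pi(\theta\,(I-P^*)\theta)$.

### 1.4 Two Kinds of Centering

An edge function $\beta$ is *departure centered* if $\sum_jP^*(i,j)\beta(i,j)=0$ for every $i$. Then the $\beta_n$ are martingale differences. An edge function $\eta$ is *arrival centered* if $\sum_iP(j,i)\eta(i,j)=0$ for every $j$.

We call such a $\beta$ and $\eta$ *partners* if $\beta-\eta=\nabla f$ for some $f$.

**Lemma 1.** *Each centered function of either kind has a unique partner, which depends linearly on it. Partners satisfy*
$$\|\beta\|_\pi=\|\eta\|_\pi,\qquad\operatorname{osc}f\le\sqrt{2H}\,\|\beta\|_\pi.$$

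*Proof.* Given $\beta$, we must solve $((I-P)f)(j)=\sum_iP(j,i)\beta(i,j)$. Given $\eta$, we must solve $((I-P^*)f)(i)=\sum_jP^*(i,j)\eta(i,j)$. Each right side has $\pi$-mean zero. So $f$ exists and is unique up to a constant.

Write $f^-(i,j)=f(i)$ and $f^+(i,j)=f(j)$. Centering gives $\langle\beta,f^-\rangle=\langle\eta,f^+\rangle=0$, and the same holds for any other function on states. Hence
$$\|\beta\|_\pi^2-\|\eta\|_\pi^2=\langle\beta,f^+\rangle-\langle\eta,f^-\rangle=\langle\nabla f,f^++f^-\rangle=0.$$
With $\theta=\theta_{jl}$, equation (4) gives
$$f(j)-f(l)=\langle\nabla f,\theta^+\rangle=\langle\beta,\theta^+\rangle=\langle\beta,\nabla\theta\rangle\le\sqrt{2H}\,\|\beta\|_\pi.\qquad\blacksquare$$

We write $J\beta$ for the partner of a departure centered $\beta$.

## 2 The Bucket Brigade Along a Fixed Path

### 2.1 Running Time Backward

Fix a state $k$ and a time $T$. Put $Z_n=X_{T-n}$, with the path extended into the past. Define $\lambda_0=\mathbf e_k$. Obtain $\lambda_{n+1}$ from $\lambda_n$ by changing only the entry at $Z_n$:
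$$\lambda_{n+1}(Z_n)=(1-\varepsilon)\lambda_n(Z_n)+\varepsilon\lambda_n(Z_{n+1}).$$
All entries stay in $[0,1]$. Define
$$\bar\lambda=\frac{1-\varepsilon\lambda_0(Z_0)}{N-\varepsilon},\qquad y_n=\lambda_n-\bar\lambda,$$
$$Y_n=y_n(Z_n),\qquad W_n=\mathbf w\cdot y_n,\qquad d_n=Y_{n+1}-Y_n.$$
We call $y_n$ the *weights*. Whether or not $Z_{n+1}=Z_n$, we have
$$Y_{n+1}=y_n(Z_{n+1}),\qquad y_{n+1}=y_n+\varepsilon d_n\mathbf e_{Z_n}.\tag{5}$$

By (5), the quantity $\sum_iy_n(i)-\varepsilon Y_n$ is constant in $n$. The choice of $\bar\lambda$ makes it zero. Similarly $\sum_i\lambda_n(i)-\varepsilon\lambda_n(Z_n)$ is constant, so $\|\lambda_n\|_1\le2$. Since $N\bar\lambda\le2$, we obtain
$$\min y_n\le0\le\max y_n,\qquad\|y_n\|\le1,\qquad\|y_n\|_1\le4.\tag{6}$$

For an edge function $F$, define
$$R(F)=\sum_{n<T}F_nY_{n+1}.$$
Summation by parts and (5) give
$$\varepsilon R(\nabla f)=\varepsilon\big(f(Z_T)Y_T-f(Z_0)Y_0\big)-f\cdot(y_T-y_0).\tag{7}$$

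Let $\xi(i,j)=a_j+u_i-u_j=u_i-(P\mathbf u)_j$. This function is arrival centered, with $\|\xi\|_\pi=\sigma$ and $\|\xi\|\le\operatorname{osc}\mathbf c$.

**Lemma 2.** *We have*
$$x_k^{(T)}-u_k=(\mathbf x^{(0)}-\mathbf u)\cdot y_T+\varepsilon\big((P\mathbf u)(Z_T)Y_T-(P\mathbf u)(Z_0)Y_0\big)+\varepsilon R(\xi)-\varepsilon\sum_{n<T}a(Z_n)W_n.\tag{8}$$

*Proof.* Equations (1) and (5) give
$$\mathbf x^{(T-n)}\cdot y_n=\mathbf x^{(T-n-1)}\cdot y_{n+1}+\varepsilon a(Z_n)(Y_n-W_n).$$
Since $\mathbf x^{(T)}$ and $\mathbf u$ have the same total, $(\mathbf x^{(T)}-\mathbf u)\cdot y_0=x_k^{(T)}-u_k$. Summing over $n$ gives
$$x_k^{(T)}-u_k=(\mathbf x^{(0)}-\mathbf u)\cdot y_T+\mathbf u\cdot(y_T-y_0)+\varepsilon\sum_{n<T}a(Z_n)(Y_n-W_n).$$
Apply (7) with $f=\mathbf u$, shift the index in $\sum a(Z_n)Y_n$ by one, and use $\mathbf u-\mathbf a=P\mathbf u$. ∎

### 2.2 Energy

Expanding a square in (5) gives
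$$y_{n+1}(Z_n)^2-y_n(Z_n)^2=\varepsilon(Y_{n+1}^2-Y_n^2)-\varepsilon(1-\varepsilon)d_n^2.\tag{9}$$
Define the *energy* $Q_n=\|y_n\|_2^2-\varepsilon Y_n^2$. Then
$$(1-\varepsilon)\|y_n\|_2^2\le Q_n\le4,\qquad Q_n-Q_{n+1}=\varepsilon(1-\varepsilon)d_n^2,\qquad\sum_{n\ge0}d_n^2\le C/\varepsilon.\tag{10}$$
Related quadratic identities for TD learning appear in [9, 14].

The next proof combines the sorted gap argument of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [12] with Nash's use of an $\ell^1$ bound [11].

**Lemma 3.** *Suppose $Z_s,\dots,Z_t$ includes a state where $y_s$ is largest and a state where it is smallest. Then*
$$Q_s-Q_t\ge\varepsilon(1-\varepsilon)\max\left(\frac{Q_s}{N^2},\frac{Q_s^3}{2048}\right).$$

*Proof.* We may assume $M=\|y_s\|>0$. Order the states by their weights $v_1\le\dots\le v_N$ at time $s$, with the two visited extremes at the ends. Cut $r$ separates the first $r$ states from the rest. The path crosses every cut.

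Until cut $r$ is first crossed, each update averages two weights on the same side of it. So the weights on its lower side stay at most $v_r$, and those on its upper side stay at least $v_{r+1}$. If step $n$ is the first crossing of a nonempty set $I$ of cuts, it follows that
$$|d_n|\ge v_{\max I+1}-v_{\min I}\ge\sum_{r\in I}(v_{r+1}-v_r).$$
Hence $\sum_{s\le n<t}d_n^2\ge G$, where $G=\sum_r(v_{r+1}-v_r)^2$.

By (6) the gaps add up to at least $M$. So $G\ge M^2/N\ge Q_s/N^2$.

For the other bound, suppose by symmetry that $v_N=M$. At most $8/M$ weights exceed $M/2$. The gaps immediately below those weights add up to at least $M/2$. Cauchy–Schwarz gives $G\ge M^3/32$. Since $Q_s\le4M$, we have $G\ge Q_s^3/2048$. Now use (10). ∎

### 2.3 Lagged Weights

For a state $l$, let $s$ be the last time at or before $n$ with $Z_s=l$. Put
$$g_n(l)=Y_s,\qquad\Delta_n(l)=\varepsilon d_s.$$
If there is no such time, put $g_n(l)=y_0(l)$ and $\Delta_n(l)=0$. Also put $\Delta_{-1}=0$. So $g_n$ holds each weight as it stood before its latest update.

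Both $g_n$ and $\Delta_{n-1}$ are determined by $Z_0,\dots,Z_n$. In passing from $n-1$ to $n$, both $g$ and $\Delta$ change only at $Z_n$. We have
$$y_{n+1}=g_n+\Delta_n,\qquad|y_n(l)-g_n(l)|\le|\Delta_{n-1}(l)|,\qquad\|g_n\|\le1,\qquad\|g_n\|_1+\|\Delta_n\|_1\le C.\tag{11}$$
The last bound holds because $0\le g_n(l)+\bar\lambda\le\lambda_{n+1}(l)/(1-\varepsilon)$.

## 3 Probabilistic Error Bounds

Now let $X$ be stationary and indexed by all integers. Then $Z$ is the reversed chain. Let $\mathcal F_n$ be generated by $Z_0,\dots,Z_n$. No constant below depends on $T$ or $k$.

### 3.1 A Gauge for Upper Tails

For a random variable $A$, define
$$\mathcal G(A)=\inf\{b>0:\mathbb Ee^{A/b}\le e^{1/\varepsilon}\}.$$
The gauge $\mathcal G$ is monotone and positively homogeneous. It is subadditive by convexity of the exponential. A constant $t\ge0$ has gauge $\varepsilon t$. If $\mathbb Ee^{A/b}\le2$, then $\mathcal G(A)\le b$. Jensen's inequality gives
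$$\mathcal G(A)\le b,\quad t\ge0,\quad tb<1\qquad\Longrightarrow\qquad\mathbb Ee^{tA}\le e^{tb/\varepsilon}.\tag{12}$$

We will use three standard exponential estimates. They are Lemmas 12, 13 and 14 in the appendix.

### 3.2 Epochs

**Lemma 4.** *We have*
$$\mathcal G\Big(\sum_{n\ge0}\|y_n\|_2^2\Big)\le CNH,\qquad\mathbb E\|y_n\|_2^2\le C\exp\Big(-\frac{\varepsilon n}{CN^2H}\Big).$$

*Proof.* Put $t_0=0$. At time $t_m$, choose distinct states where $y_{t_m}$ is largest and smallest. Let $t_{m+1}$ be the first time by which both have been visited, counting from $t_m$. Call the interval between these times an *epoch*. Lemma 3 gives
$$Q_{t_m}\le\frac C\varepsilon\int_{Q_{t_{m+1}}}^{Q_{t_m}}\min(N^2,v^{-2})\,dv.$$
The integral over $(0,\infty)$ is $2N$. So $\sum_mQ_{t_m}\le CN/\varepsilon$.

At any time in an epoch, its expected remaining length is at most $2H$. By Lemma 12, the variables $A_m=Q_{t_m}(t_{m+1}-t_m)$ satisfy the hypothesis of Lemma 13 with $b=8H$. Their conditional means add up to at most $CNH/\varepsilon$. Hence $\mathcal G(\sum_mA_m)\le CNH$. The first claim follows from (10).

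Starting at any fixed time, the two current extremes are both visited within $\lceil4H\rceil$ steps with conditional probability at least $1/2$. By Lemma 3, each block of this length multiplies $\mathbb EQ_n$ by at most $1-\varepsilon(1-\varepsilon)/(2N^2)$. This proves the second claim. ∎

### 3.3 Excursions

**Lemma 5.** *For every function $\varphi\ge0$ on states,*
$$\mathcal G\Big(\sum_{n\ge0}\varphi(Z_n)\|\Delta_{n-1}\|_2^2\Big)\le CH\pi(\varphi).$$

*Proof.* Let $s^+$ be the first return to $Z_s$ after time $s$. The part of the sum with $n\ge m$ is
$$\sum_{s\ge0}\varepsilon^2d_s^2\sum_{\max(m,s+1)\le n\le s^+}\varphi(Z_n).$$
Given $\mathcal F_{\max(m,s+1)}$, the number $d_s$ is known, and the inner sum has mean at most $2H\pi(\varphi)$ by (3). Also $\sum_s\varepsilon^2d_s^2\le C$ by (10). So the displayed quantity has conditional mean at most $CH\pi(\varphi)$ given $\mathcal F_m$. Apply Lemma 12. ∎

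For each state $l$, define
$$\Gamma_l=\frac1{\pi_l}\sum_{n<T:\ Z_n=l}Y_n^2.$$

**Lemma 6.** *We have $\mathcal G\big(N^{-1}\sum_l\Gamma_l\big)\le CH$. Also, for every state $l$ and every $\varphi\ge0$,*
$$\mathcal G\Big(\sum_{n<T}\varphi(Z_n)y_n(l)^2\Big)\le C\pi(\varphi)\big(H+\mathcal G(\Gamma_l)\big).$$

*Proof.* Let $s_1<s_2<\cdots$ be the visits to $l$. Put
$$A_i=\mathbf 1_{\{s_i<T\}}Y_{s_i}^2\sum_{s_i\le n<s_{i+1}}\varphi(Z_n).$$
By (3), Lemma 12 and the strong Markov property, Lemma 13 applies with $b=H\pi(\varphi)$. The conditional means add up to $\pi(\varphi)\Gamma_l$. During the $i$th excursion, $g_n(l)=Y_{s_i}$.

First take $\varphi=1$. Then $\mathcal G(\Gamma_l-2\sum_iA_i)\le4H$, and (11) gives
$$\sum_iA_i\le\sum_{n\ge0}g_n(l)^2\le2\sum_{n\ge0}\big(y_n(l)^2+\Delta_{n-1}(l)^2\big).$$
Average over $l$ and use Lemmas 4 and 5. This proves the first claim.

For general $\varphi$, (11) gives
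$$\sum_{n<T}\varphi(Z_n)y_n(l)^2\le2\sum_{n<\tau_l}\varphi(Z_n)+2\sum_iA_i+2\sum_{n\ge0}\varphi(Z_n)\|\Delta_{n-1}\|_2^2.$$
Bound the three gauges by Lemmas 12, 13 and 5 respectively. ∎

### 3.4 A Variance Bound

Lemma 6 controls the average of the $\Gamma_l$. We now show that no single state does much worse. This step removes $N$ from the final bound.

**Lemma 7.** *For every state $l$ and every $\varphi\ge0$,*
$$\mathcal G\Big(\sum_{n<T}\varphi(Z_n)Y_n^2\Big)\le CH\pi(\varphi),\qquad\mathcal G\Big(\sum_{n<T}\varphi(Z_n)y_n(l)^2\Big)\le CH\pi(\varphi).$$

*Proof.* Put $G=\max_i\mathcal G(\Gamma_i)$, which is finite because $T$ is finite. We have $\sum_{n<T}\varphi(Z_n)Y_n^2=\sum_i\pi_i\varphi(i)\Gamma_i$. By this identity and Lemma 6, it suffices to prove $G\le CH$.

Fix $j\ne l$ and write $\theta=\theta_{jl}$. Let $\zeta_n=\theta(Z_{n+1})-P^*\theta(Z_n)$. All sums over $n$ in this proof have $n<T$. By (4),
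$$\Gamma_j-\Gamma_l=\sum\zeta_nY_n^2-\sum(\nabla\theta)_nY_{n+1}^2+\sum(\nabla\theta)_n(2Y_nd_n+d_n^2).\tag{13}$$
Summation by parts and (9) show that the middle sum equals
$$\theta(Z_T)Y_T^2-\theta(Z_0)Y_0^2-\frac1\varepsilon\sum_i\theta(i)\big(y_T(i)^2-y_0(i)^2\big)-(1-\varepsilon)\sum\theta(Z_n)d_n^2.$$
Its modulus is at most $CH/\varepsilon$, by (6) and (10). In the last sum of (13), use
$$2|(\nabla\theta)_nY_nd_n|\le\frac{(\nabla\theta)_n^2Y_n^2}{12H}+12Hd_n^2.$$
We obtain
$$\Gamma_j-\Gamma_l\le\sum\zeta_nY_n^2+\frac1{12}\sum\frac{(\nabla\theta)_n^2Y_n^2}{H}+\frac{CH}\varepsilon.\tag{14}$$

Let $\psi(i)=H^{-1}\sum_{i'}P^*(i,i')\nabla\theta(i,i')^2$, and let $V=\sum\psi(Z_n)Y_n^2$. By (4) we have $\pi(\psi)\le2$, so $\mathcal G(V)\le2G$.

The martingale differences $\zeta_nY_n^2$ are bounded by $2H$, and their conditional variances add up to at most $HV$. Lemma 14 with $s=1/(12H)$ gives
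$$\mathcal G\Big(\sum\zeta_nY_n^2-\frac V{12}\Big)\le12H.$$
The terms of the second sum in (14) lie in $[0,4H]$, and their conditional means add up to $V$. Lemma 13 gives
$$\mathcal G\Big(\sum\frac{(\nabla\theta)_n^2Y_n^2}H-2V\Big)\le8H.$$
Therefore $\mathcal G(\Gamma_j-\Gamma_l)\le\frac14\mathcal G(V)+CH\le G/2+CH$.

Finally write $\Gamma_j=N^{-1}\sum_l(\Gamma_j-\Gamma_l)+N^{-1}\sum_l\Gamma_l$. Lemma 6 gives $G\le G/2+CH$. ∎

### 3.5 The Tree Martingale

The sum $R(\xi)$ is not a martingale, because $\xi$ is centered on arrival. We construct an exponential martingale suited to that kind of centering.

For an irreducible stochastic matrix $M$, let
$$t_i(M)=\sum_{\mathcal T}\ \prod_{(j\to l)\in\mathcal T}M(j,l),$$
where $\mathcal T$ runs over the spanning trees directed toward $i$. The Markov chain tree theorem [2] says that $(t_i(M))_i$ is a positive multiple of the stationary distribution of $M$. Each tree uses one entry from every row except row $i$. In particular, **$t_i(M)$ does not depend on row $i$.**

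**Lemma 8.** *Let $\eta$ be arrival centered. There is a random variable $A\ge0$ with $\mathcal G(A)\le CH\|\eta\|_\pi^2$ such that, whenever $|s|\,\|\eta\|\le1$,*
$$\mathbb E\exp\Big(s\sum_{n<T}\eta_ng_n(Z_{n+1})-s^2A\Big)\le C.$$

*Proof.* Put $v(j)=\sum_iP(j,i)\eta(i,j)^2$, so that $\pi(v)=\|\eta\|_\pi^2$. Define a stochastic matrix with the same support as $P$ by
$$P_n(j,i)=\frac{P(j,i)\exp\big(sg_n(j)\eta(i,j)\big)}{D_n(j)},$$
where $D_n(j)$ normalizes the row. It is $\mathcal F_n$-measurable.

For $|t|\le1$ we have $e^t\le1+t+t^2$. So arrival centering gives
$$D_n(j)\le\exp\big(s^2g_n(j)^2v(j)\big).\tag{15}$$
On the support of $P$, we also have $|\log(P_n(j,i)/P(j,i))|\le2|g_n(j)|$. Put $r_n(i)=t_i(P_n)/t_i(P)$. Then (11) gives
$$|\log r_n(i)|\le2\|g_n\|_1\le C.\tag{16}$$

We claim that
$$L_n=r_n(Z_n)\prod_{m<n}\frac{P_m(Z_{m+1},Z_m)}{P(Z_{m+1},Z_m)}$$
is a martingale. The matrices $P_{n+1}$ and $P_n$ differ only in row $Z_{n+1}$. Hence $r_{n+1}(Z_{n+1})=r_n(Z_{n+1})$. If $Z_n=i$, the tree theorem for $P$ and then for $P_n$ gives
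$$\sum_{j:\,P(j,i)>0}P^*(i,j)\frac{P_n(j,i)}{P(j,i)}r_n(j)=\frac1{t_i(P)}\sum_jt_j(P_n)P_n(j,i)=r_n(i).$$
This proves the claim.

Now $\mathbb EL_T=\mathbb EL_0$, together with (15) and (16), gives the required inequality with
$$A=\sum_{n<T}g_n(Z_{n+1})^2v(Z_{n+1}).$$
Each term of $A$ uses either an initial weight or the value of $Y$ at the preceding visit to the same state. No value is used twice. Hence
$$A\le\sum_jv(j)y_0(j)^2+\sum_{n<T}v(Z_n)Y_n^2.$$
The first sum is at most $4H\pi(v)$ by (3) and (6). Lemma 7 bounds the gauge of the second. ∎

### 3.6 Tame Sums

Call an edge function $F$ *moderate* if $\|F\|_\pi\le C\sigma$ and $\|F\|\le CB$. By Lemma 1, the partner of a moderate centered function is moderate.

Call a random variable $S$ *tame* if
$$\mathbb Ee^{sS}\le C\exp(Cs^2\sigma^2H/\varepsilon)\qquad\text{for }|s|\le1/(CB).$$
Write $S\approx S'$ if $S-S'$ is tame. We apply the following facts a fixed number of times, so all constants continue to depend only on $\varepsilon_0$.

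> **Tame Facts.**
>
> (a) A variable bounded in modulus by $CB$ is tame. So are the sum of two tame variables and the product of a tame variable with a constant in $[-1,1]$.
>
> (b) Suppose $\mathcal G(A)\le C\sigma^2H$ and $\mathbb Ee^{sS-s^2A}\le C$ for $|s|\le1/(CB)$. Then $S$ is tame.
>
> (c) A sum of martingale differences bounded by $CB$ is tame if the sum of their conditional variances has gauge at most $C\sigma^2H$.

Fact (a) follows from the definition and Cauchy–Schwarz. For (b), use
$$\mathbb Ee^{sS}\le\big(\mathbb Ee^{2sS-4s^2A}\big)^{1/2}\big(\mathbb Ee^{4s^2A}\big)^{1/2},$$
and apply (12), noting that $\sigma^2H\le B^2$. Fact (c) follows from (b) and Lemma 14.

Let $\beta$ be moderate and departure centered. By (c), Lemma 7, and the inequality $W_n^2\le\sum_lw_ly_n(l)^2$,
$$\sum_{n<T}\beta_nY_n\approx0,\qquad\sum_{n<T}\beta_nW_n\approx0.\tag{17}$$
By Lemma 1 we can write $\beta=J\beta+\nabla f$ with $\|f\|\le CB$. Equations (6) and (7) give $|\varepsilon R(\nabla f)|\le CB$. Hence
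$$\varepsilon\sum_{n<T}\beta_nd_n=\varepsilon R(\beta)-\varepsilon\sum_{n<T}\beta_nY_n\approx\varepsilon R(J\beta).\tag{18}$$

**Lemma 9.** *If $\eta$ is moderate and arrival centered, then $R(\eta)$ is tame.*

*Proof.* By (11), Lemma 8 and fact (b),
$$R(\eta)\approx\sum_{n<T}\eta_n\Delta_n(Z_{n+1}).\tag{19}$$

For each state $l$, the function $\eta^l(i,j)=\eta(i,j)\mathbf 1_{\{j=l\}}$ is arrival centered. Write its partner as $\beta^l=\eta^l+\nabla q_l$, anchored by $q_l(l)=0$. Lemma 1 gives
$$\sum_l\|\beta^l\|_\pi^2=\|\eta\|_\pi^2,\qquad\|q_l\|\le\sqrt{2H}\|\eta\|_\pi,\qquad\|\beta^l\|\le\|\eta\|+\sqrt{2H}\|\eta\|_\pi.\tag{20}$$
Define $(K\eta)(i,j)=\beta^i(i,j)$. The map $K$ is linear, and $K\eta$ is departure centered. By (20), $\|K\eta\|_\pi\le\|\eta\|_\pi$ and $K\eta$ is moderate.

Put
$$\Psi_n=\sum_l\Delta_{n-1}(l)q_l(Z_n),\qquad U_n=\sum_{l\ne Z_n}\Delta_{n-1}(l)\beta^l_n.$$
The vectors $\Delta_n$ and $\Delta_{n-1}$ differ only at $Z_n$, and $q_{Z_n}(Z_n)=0$. Therefore
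$$\eta_n\Delta_n(Z_{n+1})=\sum_l\Delta_n(l)\big(\beta^l_n-(\nabla q_l)_n\big)=\varepsilon d_n(K\eta)_n+U_n-(\Psi_{n+1}-\Psi_n).$$
Here $\Psi_0=0$, and $|\Psi_T|\le CB$ by (11) and (20).

The $U_n$ are martingale differences bounded by $CB$. Cauchy–Schwarz gives
$$\mathbb E[U_n^2\mid\mathcal F_n]\le\|\Delta_{n-1}\|_2^2\,\varphi(Z_n),\qquad\text{where }\varphi(i)=\sum_{l,j}P^*(i,j)\beta^l(i,j)^2.$$
By (20), $\pi(\varphi)=\|\eta\|_\pi^2$. Lemma 5 and fact (c) show that $\sum_{n<T}U_n$ is tame. Equations (18) and (19) now give
$$R(\eta-\varepsilon JK\eta)\approx0\tag{21}$$
for every moderate arrival centered $\eta$.

It remains to invert $I-\varepsilon JK$. On arrival centered functions, $JK$ does not increase $\|\cdot\|_\pi$. So there is an arrival centered $\eta'$ with
$$\eta'-\varepsilon JK\eta'=\eta,\qquad\|\eta'\|_\pi\le\frac{\|\eta\|_\pi}{1-\varepsilon}.$$
Lemma 1 and (20) give $\|JK\eta'\|\le\|\eta'\|+2\sqrt{2H}\|\eta'\|_\pi$. Hence
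$$(1-\varepsilon)\|\eta'\|\le\|\eta\|+2\sqrt{2H}\|\eta'\|_\pi\le CB.$$
So $\eta'$ is moderate. Apply (21) to $\eta'$. ∎

The next lemma deals with the correction vector.

**Lemma 10.** *The sum $\sum_{n<T}a(Z_n)W_n$ is tame.*

*Proof.* Let $\mu$ be the partner of $\xi$. It is moderate and departure centered. We have $\xi(i,j)=a_i-\nabla(P\mathbf u)(i,j)$. So Lemma 1 gives a function $f$ with
$$\mu(i,j)=a_i+\nabla f(i,j),\qquad0\le f\le2B.$$
Departure centering then gives $\mu(i,j)=f(j)-P^*f(i)$. Summation by parts yields
$$\sum_{n<T}a(Z_n)W_n=\sum_{n<T}\mu_nW_n+f(Z_0)W_0-f(Z_T)W_T+\sum_{n<T}f(Z_{n+1})(W_{n+1}-W_n).$$
The first sum on the right is tame by (17). The two boundary terms are bounded by $CB$.

Since $W_{n+1}-W_n=\varepsilon w(Z_n)d_n$, the last sum equals
$$\sum_iw_iP^*f(i)\big(y_T(i)-y_0(i)\big)+\varepsilon\sum_{n<T}\beta_nd_n,\qquad\text{where }\beta(i,j)=w_i\mu(i,j).$$
Its first part is bounded by $CB$. The function $\beta$ is moderate and departure centered, so the second part is tame by (18) and Lemma 9. ∎

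### 3.7 The Long Run

**Lemma 11.** *There is a stationary ergodic solution $\hat{\mathbf x}^{(t)}$ of (1) that has the same total as $\mathbf u$ and is a function of $(X_s)_{s\le t}$. It is the almost sure limit, as $T\to\infty$, of the solutions started from $\mathbf u$ at time $-T$. For every initial vector with that total, $\mathbf x^{(t)}-\hat{\mathbf x}^{(t)}\to0$ almost surely.*

*Proof.* Start from $\mathbf u$ at time $t-T$, and apply (8) at time $t$ with $Z_n=X_{t-n}$. The weights do not depend on $T$. Lemma 4 gives $\sum_n\mathbb E\|y_n\|_2<\infty$, so the right side of (8) converges almost surely as $T\to\infty$.

The limit satisfies (1) and has the right total. It is a fixed function of the shifted path. A stationary irreducible chain is ergodic, so the limit is stationary and ergodic.

By (8), the $k$th entry of $\mathbf x^{(T)}-\hat{\mathbf x}^{(T)}$ is $(\mathbf x^{(0)}-\hat{\mathbf x}^{(0)})\cdot y_T$, where the weights are now run backward from time $T$. Lemma 4 gives $\sum_T\mathbb E\|y_T\|_2^2<\infty$. So this entry tends to zero almost surely. ∎

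We call $\hat{\mathbf x}$ the *steady state*. We write $\wp[\cdots]$ for the limit superior, as $T\to\infty$, of the proportion of times $t<T$ at which the bracketed statement holds.

**Recap.** Equation (8) splits the error into an initial term, a boundary term, and $\varepsilon$ times two sums. Lemma 4 controls the initial term. Lemmas 9 and 10 control the sums. Lemma 11 converts probabilities into proportions of time.

**Theorem 1.** *For each $\varepsilon_0\in(0,1)$ there is a constant $C$ with the following property. Take any irreducible chain on $N\ge2$ states, any nonconstant real payoffs, any correction vector, any deterministic initial cash, and any $\varepsilon\in(0,\varepsilon_0]$. Run the bucket brigade (1). With the notation of (2), put*
$$r(z)=2\varepsilon\|\mathbf u\|+C\left(\sigma\sqrt{\varepsilon Hz}+\varepsilon Bz\right).$$
*The following hold for every state $k$ and every $z\ge1$.*

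*(a) If $X_0$ has distribution $\pi$, then for every $T\ge0$, with probability at least $1-e^{-z}$,*
$$|x_k^{(T)}-u_k|\le r(z)+C\|\mathbf x^{(0)}-\mathbf u\|_2\exp\Big(z-\frac{\varepsilon T}{CN^2H}\Big).$$

*(b) The steady state satisfies*
$$\mathbb P\big(|\hat x_k-u_k|>r(z)\big)\le e^{-z},\qquad\mathbb E(\hat x_k-u_k)^2\le C\big(\varepsilon\sigma^2H+\varepsilon^2\|\mathbf u\|^2\big).$$

*(c) From every starting state, almost surely,*
$$\wp\big[\,|x_k-u_k|>r(z)\,\big]\le e^{-z}.$$

*Proof.* By Lemmas 9 and 10, the variable $S=R(\xi)-\sum_{n<T}a(Z_n)W_n$ is tame. Apply Markov's inequality to $e^{\pm sS}$ with
$$s=\min\left(\sqrt{\frac{\varepsilon z}{\sigma^2H}},\ \frac1{CB}\right),$$
omitting the first entry if $\sigma=0$. With probability at least $1-\frac12e^{-z}$, we get
$$|S|\le Cz/s\le C\big(\sigma\sqrt{Hz/\varepsilon}+Bz\big).$$
The boundary term in (8) has modulus at most $2\varepsilon\|\mathbf u\|$. The initial term has modulus at most $\|\mathbf x^{(0)}-\mathbf u\|_2\|y_T\|_2$. With probability at least $1-\frac12e^{-z}$ we have $\|y_T\|_2^2\le2e^z\mathbb E\|y_T\|_2^2$. Lemma 4 now gives (a).

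For (b), start from $\mathbf u$ at time $-T$, let $T\to\infty$, and use Lemma 11 and Fatou's lemma. Integrating the tail gives the mean square bound, since $\operatorname{osc}\mathbf c\le2\|\mathbf u\|$.

For (c), apply the ergodic theorem to $\hat{\mathbf x}^{(t)}$. Since $B>0$, doubling $C$ absorbs the vanishing difference $\mathbf x^{(t)}-\hat{\mathbf x}^{(t)}$. Every starting state has positive probability under $\pi$, so the almost sure conclusion holds from each of them. ∎

Take $\varepsilon_0=1/2$ and $z=\log(eN/\hat q)$, and sum (c) over the states. This gives Theorem 1 of [17] with an explicit step size.

**Corollary 1.** *There is an absolute constant $C$ for which the following holds. Let $r>0$, $0<\hat q<1$, and $L=\log(eN/\hat q)$. In the setting of Theorem 1, if*
$$\varepsilon\le\frac1C\min\left(1,\ \frac{r^2}{\sigma^2HL},\ \frac r{\|\mathbf u\|+BL}\right),$$
*then $\wp[\|\mathbf x-\mathbf u\|>r]\le\hat q$ almost surely. The middle entry is omitted when $\sigma=0$.*

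### 3.8 Why Does It Work?

This subsection is only commentary.

With a discount, the influence of old noise decays at a known rate. Here old noise only spreads over the states, and Lemma 4 allows that to take $N^2H/\varepsilon$ steps. But the variance depends on the squares of the weights, and spreading makes the squares small. Summed over time and states they come to at most about $NH/\varepsilon$. Lemma 7 shows that no state receives more than about $H/\varepsilon$ of this.

The other difficulty is that the weights are correlated with the noise they multiply. The usual remedy holds the weights nearly fixed for a mixing time, which forces a small step size. We use instead the fact that a weight changes only when the reversed chain is at its state. At that moment the state is the root of the trees, and its row does not enter the tree sum. So the weights can change quickly without disturbing the martingale.

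## 4 Lower Bounds and Extensions

### 4.1 Is the Tail Right?

**Theorem 2.** *Let $0<p\le1/2$ and $0<\varepsilon\le1/2$. Take the two-state chain that switches state with probability $p$. Use payoffs $(1,-1)$, correction vector $(\frac12,\frac12)$, and total cash zero. There is an absolute constant $C$ such that for all $z\ge1$,*
$$\mathbb P\left(\hat x_1-u_1\ge\frac{\sigma\sqrt{\varepsilon Hz}+\varepsilon Bz}C\right)\ge e^{-Cz}.$$

*Proof.* Here $u_1=1/(2p)$, $\sigma^2=(1-p)/p$, and $H=2/p$. So $\sigma\sqrt H\le B\le3/p$.

Since $x_2=-x_1$, recursion (1) becomes
$$x_1^{(t+1)}=(1-\varepsilon I_{t+1})x_1^{(t)}+\varepsilon/2,$$
where the switch indicators $I_t$ are independent with mean $p$. Iterate this and group the terms by the number of switches. We get
$$\hat x_1-u_1=\frac\varepsilon2\sum_{j\ge0}(1-\varepsilon)^j\Big(G_j-\frac1p\Big),\tag{22}$$
where the $G_j$ are independent geometric variables on $\{1,2,\dots\}$ with mean $1/p$.

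Each $G_j$ has variance at least $1/(2p^2)$ and fourth central moment at most $C/p^4$. So every nonempty subsum $V$ of the series in (22) has mean zero and satisfies $\mathbb EV^4\le C(\mathbb EV^2)^2$. Hölder's inequality gives $\mathbb E\max(V,0)=\frac12\mathbb E|V|\ge\sqrt{\mathbb EV^2}/C$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(V\ge\sqrt{\mathbb EV^2}/C\big)\ge1/C.\tag{23}$$

Suppose $z\le1/\varepsilon$. Split the series by residues modulo $n=\lfloor z\rfloor$. This gives $n$ independent subsums. Each has variance at least
$$\frac1{2p^2}\cdot\frac{(1-\varepsilon)^{2n}}{1-(1-\varepsilon)^{2n}}\ge\frac1{64p^2\varepsilon n}.$$
With probability at least $C^{-n}$, the event in (23) occurs for all of them. Then $\hat x_1-u_1\ge\sqrt{\varepsilon z}/(Cp)$. This suffices because $\varepsilon z\le\sqrt{\varepsilon z}$.

Suppose $z>1/\varepsilon$. With probability at least $e^{-4z}$ we have $G_0\ge2z/p$. Independently, the rest of the series is nonnegative with probability at least $1/C$. Then $\hat x_1-u_1\ge\varepsilon z/(2p)$. This suffices because $\sqrt{\varepsilon z}\le\varepsilon z$. ∎

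### 4.2 Is the Commute Time Needed?

In the last example the values grow with $H$. In the next they stay bounded, and the number of states and the correction vector are arbitrary.

**Theorem 3.** *For every $N\ge4$ and $0<p\le1/N$, there is an irreducible chain on $N$ states, with payoffs and values in $[-1,1]$, such that $5/6\le\sigma^2\le1$ and $2/p\le H\le4/p$. With total cash zero, it satisfies*
$$\max_k\mathbb E(\hat x_k-u_k)^2\ge\frac{\varepsilon\sigma^2H}{2000}$$
*for every correction vector and every $\varepsilon\in(0,1)$.*

*Proof.* Divide the states into the class $S=\{1,2\}$ and its complement. At each step the chain changes class with probability $p$. It then picks a uniform state in the class it has reached.

In each class, use equally many payoffs $+1$ and $-1$, with one zero if the class has odd size. The mean square payoff is $1$ in $S$ and at least $2/3$ in the other class. We have $P\mathbf a=0$. Hence $\mathbf u=\mathbf c=\mathbf a$ and $\sigma^2=\sum_i\pi_ia_i^2\in[5/6,1]$.

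Take a target state in a class of size $n$. Conditioning on one step shows that its mean hitting time is $2n$ from any other state of that class, and $1/p+2(n-1)$ from the other class. So $2/p\le H\le4/p$.

Put $\mathbf v^{(t)}=\hat{\mathbf x}^{(t)}-\mathbf u$ and $\rho^2=\max_k\mathbb Ev_k^2$. This is finite by Theorem 1. Let $D_t=v_1^{(t)}+v_2^{(t)}$ and $s=w_1+w_2$. On a transition $i\to j$, equation (1) gives
$$D_{t+1}-D_t=\underbrace{\varepsilon v_j^{(t)}\big(\mathbf 1_S(i)-\mathbf 1_S(j)\big)}_{U_t}+\underbrace{\varepsilon a_j\big(\mathbf 1_S(i)-s\big)}_{V_t}.$$
The $V_t$ are martingale differences in forward time, and
$$\mathbb EV_t^2\ge\varepsilon^2\cdot\frac23\cdot\frac{(1-s)^2+s^2}2\ge\frac{\varepsilon^2}6.$$

The term $U_t$ vanishes unless the class changes. So $\mathbb EU_t^2\le2\varepsilon^2p\rho^2$. By conditional Cauchy–Schwarz, its conditional mean given the past has second moment at most $2\varepsilon^2p^2\rho^2$.

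Take $T=\lceil1/(\varepsilon p)\rceil\le2/(\varepsilon p)$. Split each $U_t$ into its conditional mean and a martingale difference. This gives
$$\Big\|\sum_{t<T}U_t\Big\|_{L^2}\le\sqrt2\,\varepsilon pT\rho+\varepsilon\sqrt{2pT}\,\rho\le5\rho.$$
Also $\|D_T-D_0\|_{L^2}\le4\rho$. Therefore
$$\varepsilon\sqrt{T/6}\le\Big\|\sum_{t<T}V_t\Big\|_{L^2}\le9\rho.$$
It follows that $\rho^2\ge\varepsilon/(486p)\ge\varepsilon\sigma^2H/2000$. ∎

For these chains and $\varepsilon\le1/2$, Theorem 1 bounds each fourth moment by $C(\varepsilon\sigma^2H)^2$. By Paley–Zygmund, some balance is wrong by at least $\sigma\sqrt{\varepsilon H}/C$ with probability at least $1/C$. So for a small fixed $\hat q$, the leading step size $r^2/(\sigma^2HL)$ in Corollary 1 is optimal up to a constant times the logarithm $L$.

### 4.3 A Fixed Payoff Scaling Factor

Subsection 4.1 of [17] replaces $\varepsilon a_j$ in (1) by $\delta a_j$. It asks whether the cash balances still converge in probability to their equilibrium when $\delta>0$ is held fixed and $\varepsilon\to0$.

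They need not. Take the chain of Theorem 2 with $p=1/2$. By linearity, the steady state and the equilibrium are both multiplied by $\delta/\varepsilon$. Theorem 2 with $z=1$ shows that the steady-state error is at least $\delta/(C\sqrt\varepsilon)$ with probability at least $1/C$. By Lemma 11, an error of this order occurs for a proportion of time that stays bounded away from zero as $\varepsilon\to0$.

## 5 What Is Settled and What Remains?

For step sizes bounded away from 1, the steady-state mean square error of a cash balance is at most a constant times $\varepsilon\sigma^2H+\varepsilon^2\|\mathbf u\|^2$. The term $\varepsilon\sigma^2H$ and the Bernstein tail are both attained. No separate condition involving the mixing time is needed.

The optimality is in the worst case over chains, and a particular chain may do better. Our bound on the largest of the $N$ errors carries a factor $\sqrt{\log N}$ in its leading term, and we have not shown that this factor is necessary. Nor have we proved a lower bound matching the forgetting time $N^2H/\varepsilon$. Like the main theorem of [17], ours uses exact excess payoffs, constant total cash, and a fixed transition matrix.

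## Appendix

## A Three Exponential Estimates

The first estimate is the discrete form of Khasminskii's lemma [7].

**Lemma 12.** *Let $A_n\ge0$ be adapted to $(\mathcal F_n)$, and put $A=\sum_nA_n$. Suppose $\mathbb E[\sum_{m\ge n}A_m\mid\mathcal F_n]\le b$ for all $n$. Then $\mathbb EA^p\le p!\,b^{p-1}\mathbb EA$ for all integers $p\ge1$, and $\mathcal G(A)\le2b$.*

*Proof.* We have $A^p\le p!\sum_{n_1\le\dots\le n_p}A_{n_1}\cdots A_{n_p}$. Conditioning on $\mathcal F_{n_{p-1}}$ replaces the sum over $n_p$ by at most $b$. Repeat this $p-1$ times in all. For $b>0$, summing the exponential series gives $\mathbb Ee^{A/(2b)}\le2$. The case $b=0$ is trivial. ∎

**Lemma 13.** *Let $A_i\ge0$ be adapted to a filtration $(\mathcal H_i)$. Put $\bar A_i=\mathbb E[A_i\mid\mathcal H_{i-1}]$, and suppose $\sum_i\bar A_i<\infty$ almost surely. Suppose that*
$$\mathbb E[A_i^p\mid\mathcal H_{i-1}]\le p!\,b^{p-1}\bar A_i\qquad\text{for all integers }p\ge2.$$
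*This holds in particular when $A_i\le b$. Then*
$$\mathcal G\Big(\sum A_i-2\sum\bar A_i\Big)\le2b,\qquad\mathcal G\Big(\sum\bar A_i-2\sum A_i\Big)\le4b.$$

*Proof.* We may assume $b>0$. Put $t=1/(2b)$. The exponential series gives $\mathbb E[e^{tA_i}\mid\mathcal H_{i-1}]\le1+2t\bar A_i$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $\mathbb E[e^{-tA_i}\mid\mathcal H_{i-1}]\le1-t\bar A_i/2$.

So the partial products of $e^{t(A_i-2\bar A_i)}$ form a supermartingale, as do those of $e^{t(\bar A_i/2-A_i)}$. Apply Fatou's lemma. ∎

The last estimate is the usual step in the proof of Freedman's inequality [5]. Combining it with a self-bounding estimate of the variance, as in Lemma 7, is familiar from discounted TD learning [8]. See [10] for general background on hitting and commute times.

**Lemma 14.** *Take finitely many martingale differences $D_n$ with $|D_n|\le b$. Let $V$ be the sum of their conditional variances. If $|s|b\le1$, then*
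$$\mathbb E\exp\Big(s\sum_nD_n-s^2V\Big)\le1.$$

*Proof.* Use $e^t\le1+t+t^2$ for $|t|\le1$, and condition on each step in turn. ∎
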